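# A CONVERSE TO THE SINK REDUCTION: ALMOST ALL ACYCLIC FLAG COMPLEXES WITH $N^a$ EDGES, $1<a<2$, ARE CONES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A token that is close to all others turns a Vietoris–Rips complex into a cone and erases its higher homology. Anonymous (2026) used this to reduce topological hallucination detectors to first-order attention statistics. We prove a converse for i.i.d. uniform dissimilarities on $N$ tokens. Fix a degree $k\ge1$, a field and $\varepsilon>0$, and take a scale $p\ge N^{-1/k+\varepsilon}$ with $Np^{k+1}\le(k/2-\varepsilon)\log N$. Then $H_k$ vanishes at scale $p$ with probability $(1+o(1))Np^{N-1}$. Given that it vanishes, with high probability one token is within $p$ of *every* other token, and the conditional law is asymptotically that of noise with one planted sink. The same holds if we only require that no bar spans $[\theta p,p]$, for a fixed $\theta\in(0,1]$. The constant $k/2$ is sharp in characteristic zero, and over every field when $k=1$. It marks a new threshold below Kahle's vanishing threshold $k/2+1$. As a consequence, for each fixed $1<a<2$, almost every acyclic flag complex with $N$ labeled vertices and $\lfloor N^a\rfloor$ edges is a cone.

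## 1 INTRODUCTION

Several methods for inspecting language models read an attention matrix as a weighted graph and compute its persistent homology (Kushnareva et al., 2021; Bazarova et al., 2026). Anonymous (2026) showed that attention sinks (Xiao et al., 2024) largely control the result. That work bounds every bar of positive degree by a *coning defect*, which is small when one token is close to all the others. It contrasts sink-dominated attention, which has few loops, with i.i.d. weights, which have many.

That argument runs from the sink to the barcode. To interpret a barcode we need the other direction. When the expected homology is missing, is a sink responsible, or has topology found some other global organization?

No deterministic converse holds. A banded graph, in which tokens are joined only to nearby positions, has a contractible flag complex and no sink. We show that all such alternatives together are negligible. Under i.i.d. weights, at the scales (R) specified in §3, almost every way of removing the homology uses a single token adjacent to all the others.

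**Contributions.** All probabilities refer to i.i.d. uniform weights.

1. **Missing homology means a sink** (Theorem 1). In the range (R), for every fixed degree and field, we find the probability that homology vanishes up to a factor $1+o(1)$. We also identify the conditional law in total variation.
2. **A sharp threshold** (Theorem 2). In characteristic zero, and over every field for $k=1$, the conclusion fails once $Np^{k+1}\ge(k/2+\varepsilon)\log N$ and $p=o(1)$.
3. **A converse to the bar-length bound** (Corollary 1). Suppose all degree-$k$ bars have length at most $\delta$, with $\delta$ in the range (R). Then, with high probability, the coning defect is at most $(1+o(1))\delta$ after discarding $N/\log N$ tokens.
4. **Enumeration** (Corollary 2). We count asymptotically the acyclic, contractible and collapsible flag complexes with $\lfloor N^a\rfloor$ edges, for $1<a<2$.

## 2 BACKGROUND AND RELATED WORK

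**Random flag complexes.** Kahle (2009; 2014) located the range in which the flag complex of $G(N,p)$ has homology. He used maximal cliques as witnesses of non-vanishing, and we use the same witnesses. DeMarco et al. (2013) found the vanishing threshold for $H_1$ over $\mathbb F_2$. Hino & Kanazawa (2019; 2026) determined the order of total persistence and proved limit theorems for persistent Betti numbers. These results concern typical complexes. Our event has probability $\exp(-\Theta(N\log N))$.

**Large deviations.** High-degree vertices are a known cause of upper tails of subgraph counts (Janson et al., 2004; Harel et al., 2022). Samorodnitsky & Owada (2023) estimated large deviation probabilities for Betti numbers on the logarithmic scale. That scale cannot distinguish a cone from a complex whose apex misses one vertex, and our threshold turns on this distinction. Our entropy tools are standard: the coupling of Marton (1986), and superadditivity as used by Raz (1998). Kozma & Samotij (2023) apply related entropy arguments to lower tails.

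**Typical structure.** Almost all triangle-free graphs are bipartite (Erdős et al., 1976). Osthus et al. (2003) found the sharp edge threshold for this statement, and Balogh et al. (2016) treated larger cliques. Corollary 2 is a statement of this kind for a homological property, which is neither monotone nor hereditary. We borrow the plan of first proving approximate structure and then excluding small defects.

## 3 THEORY: VANISHING HOMOLOGY FORCES A SINK

Let $D$ be a symmetric matrix on a set $V$ of $N$ tokens, with zero diagonal and i.i.d. Uniform$[0,1]$ entries above it. The Vietoris–Rips complex $K_t$ is the flag complex of the graph $\{uv:D_{uv}\le t\}$. This is the reference model of Anonymous (2026, Proposition 2). It arises from a causal attention matrix: put $A_{uv}=(1-D_{uv})/N$ for $v<u$, and place the rest of each row's mass on the diagonal. The attention distance $1-A_{uv}$ is then an increasing affine function of $D_{uv}$.

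**Fact 1** (Erdős & Rényi, 1959; Kahle, 2014, Theorem 1.1)**.** *Fix $j\ge0$ and $\varepsilon>0$. If $Np^{j+1}\ge(j/2+1+\varepsilon)\log N$, then $\tilde H_j(K_p;\mathbb Q)=0$ with probability $1-o(1)$. For $j=0$ this holds over every field.*

**Definition 1** (Sink)**.** A token $s$ is a *$p$-sink* if $D_{su}\le p$ for all $u$.

If $s$ is a $p$-sink, then $K_t$ is a cone for all $t\ge p$, so every bar of positive degree dies by time $p$. The coning defect
$$\delta_s(D)=\max_{u\ne v,\ u,v\ne s}\big[\max(D_{su},D_{sv})-D_{uv}\big]_+$$
is then at most $p$.

Fix $k\ge1$, $\varepsilon>0$, $\theta\in(0,1]$ and a field $\mathbb F$. Let $\mathcal A$ be the event that no degree-$k$ bar contains $[\theta p,p]$. Equivalently, the map $H_k(K_{\theta p};\mathbb F)\to H_k(K_p;\mathbb F)$ is zero. For $\theta=1$ this says that $H_k(K_p;\mathbb F)=0$. We consider the scales
$$p\ge N^{-1/k+\varepsilon},\qquad Np^{k+1}\le(k/2-\varepsilon)\log N.\tag{R}$$

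**Theorem 1** (Converse to sink-coning)**.** *Fix $\kappa>0$. For large $N$, uniformly over $p$ satisfying (R):*

*(a) for every integer $1\le u\le N/\log N$,*
$$\mathbb P\big(\mathcal A,\ \text{and every token is farther than }p\text{ from at least }u\text{ tokens}\big)\le N^{-\kappa u}p^{N-1};$$

*(b) $\mathbb P(\mathcal A)=(1+o(1))Np^{N-1}$, and given $\mathcal A$ there is exactly one $p$-sink with probability $1-o(1)$;*

*(c) the law of $D$ given $\mathcal A$ is within $o(1)$ in total variation of the following law. Choose $s$ uniformly, draw the entries $D_{su}$ from* Uniform$[0,p]$*, and draw all other entries from* Uniform$[0,1]$*, independently.*

*Proof sketch (full proof in Appendix A).* Call a $k$-face a *witness* if it has nonzero coefficient in a $k$-cycle of $K_{\theta p}$ and is a maximal face of $K_p$. A maximal face has coefficient zero in every boundary, so a witness excludes $\mathcal A$. We show that a set $U$ of tokens fails to meet a witness with probability at most $N^{-\kappa|U|}$, unless its high-degree neighbors cover nearly everything (Proposition 1). Taking $U=V$ produces an approximate sink. Taking $U$ to be the tokens that this sink misses makes it exact.

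To prove the proposition we condition on its failure. By an entropy bound, the edges from a typical $v\in U$ still behave randomly if we withhold a small random set of tokens. But a withheld token could destroy the maximality of a face. We therefore set aside two exchangeable sets and show that each one destroys fewer than half of the candidate witnesses. □

**Theorem 2** (The threshold is sharp)**.** *Suppose that $\mathbb F$ has characteristic zero or that $k=1$. If $p=o(1)$ and $Np^{k+1}\ge(k/2+\varepsilon)\log N$, then a $p$-sink exists with conditional probability $O(p)$ given $\mathcal A$.*

*Proof.* Fix $s$. For $v\ne s$, consider the event that $v$ is the only non-neighbor of $s$ in $K_p$. These $N-1$ events are disjoint, and each has probability $p^{N-2}(1-p)$. On such an event, $K_p$ is a union of two cones that meet in the link of $v$. Hence $H_k(K_p)\cong\tilde H_{k-1}(\operatorname{lk}v)$.

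Given its size $n$, the link is the flag complex of $G(n,p)$, and $n=(1+o(1))Np$ with high probability. With $\lambda=Np^{k+1}$,
$$np^k=(1+o(1))\lambda,\qquad \tfrac{k+1}2\log n=\tfrac k2\log N+\tfrac12\log\lambda+o(1).$$
Thus Fact 1 applies to the link with $j=k-1$, and $\mathbb P(\mathcal A)\ge(1-o(1))Np^{N-2}$. A $p$-sink exists with probability at most $Np^{N-1}$. □

Anonymous (2026, Theorem 1(a)) proved that bars of positive degree have length at most $\delta_s(D)$. Theorem 1 gives a converse with the same leading constant.

**Corollary 1** (Short bars force a small defect)**.** *Let $\delta$ satisfy (R) in place of $p$, and fix $b>0$. Condition on all degree-$k$ bars having length at most $\delta$. With probability $1-o(1)$, some token $s$ is within $(1+b)\delta$ of all but at most $N/\log N$ tokens. After these are discarded, $\delta_s\le(1+b)\delta$.*

*Proof.* We may take $b<1$ so small that $p=(1+b)\delta$ satisfies (R) with $\varepsilon/2$. For $\theta=b/(1+b)$, the conditioning event lies in $\mathcal A$. It contains the event that a $\delta$-sink exists, so its probability is at least $\delta^{N-1}$. Apply Theorem 1(a) with $\kappa=2$ and $u=\lfloor N/\log N\rfloor$. The conditional failure probability is at most $N^2e^{-2N}(1+b)^N=o(1)$. □

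**Corollary 2** (Enumeration)**.** *If $m/\binom N2$ satisfies (R), the number of flag complexes on $V$ with $m$ edges and $H_k(\,\cdot\,;\mathbb F)=0$ is*
$$(1+o(1))\,N\binom{\binom{N-1}2}{m-N+1},$$
*and all but an $o(1)$ fraction of them are cones. For fixed $1<a<2$ and $m=\lfloor N^a\rfloor$, both conclusions hold for the $\mathbb F$-acyclic flag complexes, for the contractible ones and for the collapsible ones.*

*Proof.* Put $p=(m-N+1)/\binom{N-1}2$, which satisfies (R) with $\varepsilon/2$. A binomial variable with integer mean takes that value with the largest probability. So $K_p$ is a cone with $m$ edges with probability at least $p^{N-1}/N^2$.

By Theorem 1(a), non-cones with $H_k=0$ have probability at most $N^{-3}p^{N-1}$. Cones with two apexes have probability at most $N^2p^{2N-3}$. All graphs with $m$ edges are equally likely, which proves the first statement.

For the second, choose $k$ with $1/(k+1)\le2-a<1/k$. Then (R) holds for some $\varepsilon$. Each of the three classes contains the cones and has $H_k=0$. □

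## 4 DISCUSSION

**What missing homology measures.** Under i.i.d. weights and in the range (R), the topological event $\mathcal A$ and the first-order event $\min_s\max_uD_{su}\le p$ differ by a vanishing fraction of their own probability. By Theorem 1(c), observing $\mathcal A$ reveals asymptotically nothing about the entries away from the sink. It also implies, with high probability, that homology vanishes in every positive degree at every scale from $p$ on.

**Limitations.** The theorems concern the i.i.d. model and uniform counting. Trained attention may favor structures that are rare in this model, such as bands, and we report no experiments. The sink here has a uniform position and need not be the first token. A $p$-sink gives $\delta_s\le p$, which is weaker than $\delta_s=0$. Above the threshold we show that cones become rare, but we do not describe what replaces them. We do not claim that the lower end of (R) is optimal.

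## REFERENCES

Anonymous. Topological hallucination detectors on decoder attention reduce to first-order statistics. Submission to ICLR 2027, 2026.

J. Balogh, R. Morris, W. Samotij, and L. Warnke. The typical structure of sparse $K_{r+1}$-free graphs. *Trans. Amer. Math. Soc.*, 368, 2016.

A. Bazarova et al. Hallucination detection in LLMs with topological divergence on attention graphs. In *ACL*, 2026.

B. DeMarco, A. Hamm, and J. Kahn. On the triangle space of a random graph. *J. Comb.*, 4, 2013.

P. Erdős, D. Kleitman, and B. Rothschild. Asymptotic enumeration of $K_n$-free graphs. In *Colloquio Internazionale sulle Teorie Combinatorie*, 1976.

P. Erdős and A. Rényi. On random graphs I. *Publ. Math. Debrecen*, 6, 1959.

M. Harel, F. Mousset, and W. Samotij. Upper tails via high moments and entropic stability. *Duke Math. J.*, 171, 2022.

M. Hino and S. Kanazawa. Asymptotic behavior of lifetime sums for random simplicial complex processes. *J. Math. Soc. Japan*, 71, 2019.

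M. Hino and S. Kanazawa. Limit theorems for persistent homology of multiparameter complex processes. arXiv:2610.12197, 2026.

S. Janson, K. Oleszkiewicz, and A. Ruciński. Upper tails for subgraph counts in random graphs. *Israel J. Math.*, 142, 2004.

M. Kahle. Topology of random clique complexes. *Discrete Math.*, 309, 2009.

M. Kahle. Sharp vanishing thresholds for cohomology of random flag complexes. *Ann. of Math.*, 179, 2014.

G. Kozma and W. Samotij. Lower tails via relative entropy. *Ann. Probab.*, 51, 2023.

L. Kushnareva et al. Artificial text detection via examining the topology of attention maps. In *EMNLP*, 2021.

K. Marton. A simple proof of the blowing-up lemma. *IEEE Trans. Inform. Theory*, 32, 1986.

D. Osthus, H. J. Prömel, and A. Taraz. For which densities are random triangle-free graphs almost surely bipartite? *Combinatorica*, 23, 2003.

R. Raz. A parallel repetition theorem. *SIAM J. Comput.*, 27, 1998.

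G. Samorodnitsky and T. Owada. Large deviations for subcomplex counts and Betti numbers in multiparameter simplicial complexes. *Random Structures Algorithms*, 63, 2023.

G. Xiao, Y. Tian, B. Chen, S. Han, and M. Lewis. Efficient streaming language models with attention sinks. In *ICLR*, 2024.

## A PROOFS

Throughout, (R) holds and $N$ is large. Put $q=\theta p$, and let $G$ be the graph of $K_p$ with the edges of $K_q$ marked as *short*. Each pair is independently short, long or absent, and $\mathbb P$ denotes this product law. A $k$-clique has $k$ vertices, so a $k$-face is a $(k+1)$-clique. The set of common neighbors of a vertex set $\tau$ is $\Gamma(\tau)$, and $w$ *covers* $\tau$ if $w\in\Gamma(\tau)$.

Decreasing $\varepsilon$ only widens (R), so assume $\varepsilon\le1/(k+2)$. Then $p\le N^{-\varepsilon}$, and $Np^j\ge N^\varepsilon$ for $j\le k$. Set
$$\lambda=Np^{k+1},\quad \rho=N^{-\varepsilon/5},\quad \gamma=(\log N)^{-2},\quad \omega=e^{\sqrt{\log N}},\quad M=N^kp^{\binom k2},\quad T=(\gamma p)^kM.$$
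We write $x\lesssim y$ for $x\le y(\log N)^{O(1)}$. The quantity $\omega$ exceeds every power of $\log N$ and is $N^{o(1)}$. We have
$$Te^{-\lambda}=\gamma^k(N\lambda)^{k/2}e^{-\lambda}\gtrsim N^\varepsilon.\tag{1}$$
For $\lambda\ge1$ this follows from the upper bound in (R). For $\lambda<1$ it follows from $N\lambda=Np\cdot Np^k\ge N^{2\varepsilon}$. This is the only use of the constant $k/2$.

A *hub* is a vertex of degree at least $N/\omega$. Put
$$x_w=\deg(w)/N,\qquad h_v=\sum_{\text{hubs }w\text{ adjacent to }v}x_w^k.$$

**Proposition 1** (Witnesses are hard to remove)**.** *Fix $\eta\in(0,1)$ and $\kappa>0$. For nonempty $U\subseteq V$, let $E_U$ be the event that no witness meets $U$ and $|U|^{-1}\sum_{v\in U}h_v\le1-\eta$. For large $N$, uniformly in $U$ and $p$,*
$$\mathbb P(E_U)\le N^{-\kappa|U|}.$$

### A.1 PRELIMINARY ESTIMATES

**Lemma 1** (Entropy)**.** *Let $\mathbb P$ be the product law on $n$ pairs, and let $\mathrm{KL}(Q\|\mathbb P)\le L$.*

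*(a) There is a coupling of $Q$ and $\mathbb P$ in which at most $L+2\sqrt{npL}$ pairs differ in expectation.*

*(b) For disjoint sets of pairs $I_0,I_1,\dots$, we have $\sum_{i\ge1}\mathbb E_Q\,\mathrm{KL}(Q_{I_i\mid I_0}\|\mathbb P_{I_i})\le L$.*

*(c) Every event $E$ satisfies $Q(E)\le(L+1)/\log(1/\mathbb P(E))$.*

*Proof.* For a single pair, $d^2=\sum_a(\sqrt{Q_a}-\sqrt{\mathbb P_a})^2$ is at most the relative entropy. The total variation distance is at most the sum of $|Q_a-\mathbb P_a|$ over the two non-absent states, and hence at most $d^2+2d\sqrt p$. Couple the pairs one at a time. The chain rule and Cauchy–Schwarz give (a). Part (b) follows from the chain rule and convexity. Part (c) is data processing for the indicator of $E$. □

**Lemma 2** (Degrees and cliques)**.**

*(a) A given set $H$ consists of hubs with probability at most $e^{-|H|N/(2\omega)}$.*

*(b) For fixed $z>0$, $\mathbb P\big(\sum_{\text{hubs }w}x_w\ge z\big)\le p^{(z-o(1))N}$.*

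*(c) With probability at least $1-e^{-N\log^2N/4}$, the vertices of degree at least $20Np$ have total degree at most $N\log^2N$, and $G$ has at most $M$ $k$-cliques.*

*Proof.* We use $\mathbb P(\mathrm{Bin}(n,p)\ge t)\le(enp/t)^t$.

In (a), at least $|H|N/(2\omega)$ edges lie among at most $|H|N$ pairs.

In (b), some $j\le\lceil z\omega\rceil$ hubs have total degree at least $zN$, so they meet at least $zN-j^2$ edges. Take a union bound over these sets, using $j=N^{o(1)}$ and $p\le N^{-\varepsilon}$.

In (c), a given set $S$ has total degree at least $t=\max(20Np|S|,N\log^2N)$ with probability at most $(e/10)^{t/2}$. There are $2^N$ sets. The clique bound is trivial for $k=1$. For $k\ge2$ and $Np^{k-1}\ge1$, Janson et al. (2004) show that the number of $k$-cliques exceeds twice its mean with probability at most $\exp(-c_kN^2p^{k-1})$. Here the mean is at most $M/2$, and $N^2p^{k-1}\ge N^{1+\varepsilon}$. □

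**Lemma 3** (Typical graphs)**.** *With probability $1-o(1)$, a sample of $\mathbb P$ has the following properties.*

*(a) For $1\le j\le k$, every $j$-set has $(1\pm\rho)Np^j$ common neighbors. Every $(k+1)$-set has at most $\log^2N$.*

*(b) Every set of $t\ge Np/\omega^2$ vertices contains $(1+O(\rho))\,t^kp^{\binom k2}/k!$ $k$-cliques. The same holds for short cliques, with $q^{\binom k2}$ in place of $p^{\binom k2}$.*

*By (a), each vertex lies in $O(M/N)$ $k$-cliques and each edge lies in $O(M/(N^2p))$.*

*Proof.* Part (a) follows from Chernoff's bound.

For (b), put $\ell=N^{\varepsilon/2}$. By Bernstein's inequality, the average degree inside a given $i$-set differs from $pi$ by more than $\rho pi+\ell$ with probability at most $2e^{-c\rho\ell i}$. Since $\rho\ell\gg\log N$, with high probability this happens for no set. Every $i$-set then has a vertex of internal degree at most $(1+\rho)pi+\ell$, and a vertex of internal degree at least $(1-\rho)pi-\ell$.

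We claim that, for $j\le k$, the number of $j$-cliques in any $t$-set lies between the two values
$$(1\pm c_j\rho)\,p^{\binom j2}\,\big(t\pm c_j\ell p^{1-j}\big)_+^j\big/j!.$$
This is clear for $j=1$. For the upper bound, repeatedly remove a vertex of minimum degree and apply the claim for $j-1$ to its neighborhood. When $i$ vertices remain, the removed vertex lies in at most
$$(1+O(\rho))\,p^{\binom j2}\big(i+O(\ell p^{1-j})\big)^{j-1}\big/(j-1)!$$
cliques. Sum over $i\le t$. Removing vertices of maximum degree gives the lower bound in the same way.

For $t\ge Np/\omega^2$ we have $\ell p^{1-k}\le\rho t$, which proves (b). The argument for short edges is identical. □

### A.2 ADDING ONE RANDOM VERTEX

Fix a marked graph on three disjoint sets $W,B,Y$, with at most $N$ vertices in total. Let $\mathcal C$ be a family of short $k$-cliques in $W$. We impose the following conditions, for positive constants $c_0,c_1$.

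- **(C1)** $|\mathcal C|\ge c_0\gamma^kM$.
- **(C2)** The sets $B_\tau=\Gamma(\tau)\cap B$ satisfy $\big|p|B_\tau|-\lambda\big|\le1$ for $\tau\in\mathcal C$, and $p|B_\tau\cap B_{\tau'}|\le1/\omega$ for distinct $\tau,\tau'\in\mathcal C$.
- **(C3)** If $S\subseteq S'\subseteq W$ and $|S'|\le4\gamma Np$, the number of members of $\mathcal C$ contained in $S'$ but not in $S$ is at most $c_1T\big(|S'\setminus S|/(\gamma Np)+1/\omega\big)$.
- **(C4)** $|W|\le\frac32\gamma N$, all degrees are below $N/\omega$, and $p|\Gamma(\tau)\cap(W\cup Y)|\le(\log N)^{-1/2}$ for $\tau\in\mathcal C$.

Add a vertex $v$ whose pairs, called its *row*, have the product law. Let $R$ be its neighborhood, and let $\mathcal T$ consist of the $\tau\in\mathcal C$ for which $\tau\cup\{v\}$ is a short clique. Let $r$ be the rank of the chains $\partial(\tau\cup\{v\})$, $\tau\in\mathcal T$, modulo the boundaries of short $k$-faces in $W$. Let $r_0$ be the mean of $r$.

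**Lemma 4.** *Assume (C1)–(C4). Fix $\xi>0$ and a rule that selects $\mathcal T^*\subseteq\mathcal T$ using only the part of the row in $W$. With probability at least $1-\exp(-\omega^{1/4})$:*

*(i) $|\mathcal T|\ge(c_0\theta^k-\xi)T$ and $|r-r_0|\le\xi T$;*

*(ii) at most $\xi T$ members of $\mathcal T$ are covered by a vertex of $R\cap W$;*

*(iii) if $|\mathcal T^*|\ge\xi T$, the family $\mathcal S$ of members of $\mathcal T^*$ covered by no vertex of $R\cap B$ is nonempty, and vertices of $R\cap Y$ cover fewer than half of $\mathcal S$.*

*Proof.* Call a subset of $W$ *tame* if it has at most $2\gamma Np$ elements and each vertex of $W\cup B\cup Y$ has at most $2Np/\omega$ neighbors in it. By (C4) and Chernoff's bound, $R\cap W$ is tame except with probability $\exp(-N^{\varepsilon/2})$. By (C3) with $S=\emptyset$, a tame set contains $O(T)$ members of $\mathcal C$, and each vertex covers $\lesssim T/\omega$ of them.

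We use the following *thinning bound* three times. Suppose a family has at most $Z$ members. Suppose each vertex of a set $X$ covers at most $Z/\sqrt\omega$ of them, and each member is covered by at most $b$ vertices of $X$. Select the vertices of $X$ independently with probability $p_0$, where $p_0b\le1$. Then
$$\text{the selected vertices cover at most }(p_0b+\gamma)Z\text{ members}\tag{2}$$
except with probability $\exp(-\omega^{1/3})$. Indeed, the number covered is at most a sum of independent variables in $[0,Z/\sqrt\omega]$ with total mean at most $p_0bZ$. Bernstein's inequality bounds the failure probability by $\exp(-\gamma^2\sqrt\omega/3)$.

*Step 1: (i).* Let $f$ be either $|\mathcal T|$ or $r$. Adding or removing one member of $\mathcal T$ changes $f$ by at most one. Take two events, each of probability at least $e^{-\omega}$, on which $R\cap W$ is tame. Apply Lemma 1(a) to the two conditional laws. It follows that the events contain rows differing in at most
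$$2\omega+4\sqrt{Np\,\omega}=o(\gamma Np)$$
places. By (C3), the values of $f$ on these two rows differ by $o(T)$.

Compare each tail of $f$ with the opposite side of its median. This shows that $f$ is within $o(T)$ of its median except with probability $3e^{-\omega}$. Since $0\le f\le N^k$, the same holds for its mean. Finally, $\mathbb E|\mathcal T|=q^k|\mathcal C|\ge c_0\theta^kT$.

*Step 2: (ii).* Fix a red–blue coloring of $W$ and expose the red part of the row. If its neighbor set is tame, apply (2) to the all-red members of $\mathcal T$, with $X$ the blue vertices and $Z$ a constant multiple of $T$. By (C4), blue vertices of $R$ cover $o(T)$ all-red members, except with total probability $2\exp(-\omega^{1/3})$.

Now suppose that $y>\xi T$ members are covered from $R\cap W$, and choose one covering vertex for each. Under a uniformly random coloring, the number of all-red members whose chosen vertex is blue has mean $2^{-k-1}y$ and is at most $y$. It is therefore at least $2^{-k-2}y$ with probability at least $2^{-k-2}$. Averaging over colorings shows that (ii) fails with probability at most $2^{k+3}\exp(-\omega^{1/3})$.

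*Step 3: no vertex covers many survivors.* Fix the row in $W$, with $R\cap W$ tame and $Z_0=|\mathcal T^*|\ge\xi T$. Generate $R\cap B$ as the union of $J=\lceil\log^2N\rceil$ independent $p_0$-random subsets, where $(1-p_0)^J=1-p$. A member *survives round $i$* if no vertex of the first $i$ subsets covers it. Let $Z_i$ count these survivors, and let $Z_{i,w}$ count those covered by $w$.

Put $m=\lfloor\sqrt\omega\rfloor$. By (C2), any $m$ distinct members satisfy
$$p\,\Big|\bigcup B_\tau\Big|\ge m(\lambda-1)-m^2/\omega\ge m(\lambda-2).$$
They all survive round $i$ with probability at most $(e^{2-\lambda i/J})^m$. So the $m$-th factorial moment of $Z_{i,w}$ is at most $\mu^m$, where $\mu=e^{2-\lambda i/J}Z_{0,w}$. Hence $\mathbb P(Z_{i,w}\ge2\mu+m)\le2^{-m}$.

We have $Z_{0,w}\lesssim T/\omega$ by tameness, and $m\le Z_0e^{-\lambda}/\omega$ by (1). Therefore, except with probability $(J+1)N2^{-m}$,
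$$Z_{i,w}\lesssim Z_0e^{-\lambda i/J}/\omega\qquad\text{for all }0\le i\le J\text{ and }w\in B\cup Y.\tag{3}$$

*Step 4: (iii).* We show by induction that
$$Z_i\ge Z_0\Big(1-\frac{\lambda+4}J\Big)^i.$$
Since $(\lambda+4)^2/J=O(1)$, the right side is at least a constant times $Z_0e^{-\lambda i/J}$. If this bound and (3) hold at round $i$, then $Z_{i,w}\le Z_i/\sqrt\omega$ for all $w\in B\cup Y$. Apply (2) to the next round, conditionally on the first $i$. Here $p_0|B_\tau|\le(\lambda+2)/J$ and $\gamma\le2/J$, which gives the bound at round $i+1$.

Thus $|\mathcal S|=Z_J>0$, and $Z_{J,w}\le Z_J/\sqrt\omega$ for $w\in Y$. Apply (2) once more, with $X=Y$ and selection probability $p$. By (C4), only an $o(1)$ fraction of $\mathcal S$ is covered. The failure probabilities in all four steps sum to at most $\exp(-\omega^{1/4})$. □

### A.3 PROPOSITION 1

Suppose that $\mathbb P(E_U)>N^{-\kappa|U|}$ along a sequence with $N\to\infty$. We will find a witness meeting $U$ with positive probability under a law supported on $E_U$.

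*Step 1: fix the hubs.* Let $E'$ be the intersection of $E_U$ with the event in Lemma 2(c). Then $\mathbb P(E')\ge\frac12N^{-\kappa|U|}$. Since $\sum_{H\subseteq V}N^{-|H|}\le e$, some set $H$ satisfies
$$\mathbb P(E',\ \text{the set of hubs is }H)\ge\tfrac16N^{-\kappa|U|-|H|}.$$
Comparing with Lemma 2(a) gives $|H|\lesssim\omega|U|/N$. In particular, $|H|=o(|U|)$ and $|H|\lesssim\omega$. Let $Q$ be $\mathbb P$ conditioned on this event. Then
$$L=\mathrm{KL}(Q\|\mathbb P)=O(|U|\log N).$$
From now on $G$ has law $Q$.

*Step 2: a random partition.* Independently of $G$, choose $v$ uniformly from $U\setminus H$, and then $v'$ uniformly from $V\setminus(H\cup\{v\})$. Put each vertex outside $H\cup\{v,v'\}$ independently into $W,B,Y_1,Y_2$, with probabilities $\gamma,1-3\gamma,\gamma,\gamma$.

The *data* consist of these choices, the states of all pairs inside $W\cup B\cup Y_1$, and the states of all pairs meeting $H$. The row of $v$, or of $v'$, means its pairs to $W\cup B\cup Y_1$.

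We claim that the conditional law of either row given the data has expected relative entropy $\lesssim1$ with respect to the product law. To see this, generate the same choices in another way. Partition all of $V\setminus H$ independently of $(v,v')$, and then condition on $v,v'\in Y_2$, an event of probability $\gamma^2$. For each fixed partition, Lemma 1(b) bounds the sum of the conditional row entropies over $Y_2$ by $L$. Each given vertex equals $v$ with probability $O(1/|U|)$, and likewise for $v'$. So the expectation is $O(L/(\gamma^2|U|))\lesssim1$.

By Lemma 1(c), we obtain the following transfer rule.

> **(F)** Suppose that, for every value of the data, an event has probability at most $\exp(-\omega^{1/4})$ when the row of $v$ has the product law. Then it has probability $o(1)$ in our experiment. The same holds for $v'$.

By Chernoff's bound for the partition, with probability $1-o(1)$ we have $|W|\le\frac32\gamma N$, and for every $k$-set $\tau$ each of $W,Y_1,Y_2$ contains at most $2\gamma|\Gamma(\tau)|+\log^2N$ vertices of $\Gamma(\tau)$. On this event,
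$$p|\Gamma(\tau)\setminus B|\le6\gamma\,p|\Gamma(\tau)|+N^{-\varepsilon/2}\qquad\text{for every }k\text{-set }\tau.\tag{4}$$
If $\tau$ satisfies the size bound in (C2), then (4) gives $p|\Gamma(\tau)|=O(\log N)$, and hence $p|\Gamma(\tau)\setminus B|=O(1/\log N)$. So on this event (C2) implies (C4), with $Y=Y_1$.

*Step 3: a family of candidates.* Call a family of short $k$-cliques in $W$ *admissible* if it satisfies (C1)–(C3) and no member is covered by a hub adjacent to $v$. We show that, for suitable constants $c_0,c_1$, an admissible family exists with probability at least $\eta/2-o(1)$.

Couple $G$ with $G'\sim\mathbb P$ by Lemma 1(a), independently of the choices in Step 2. The expected number of differing pairs is $\lesssim N^2p\,(Np)^{-1/2}$. So with probability $1-o(1)$, at most $\rho^2N^2p$ pairs differ and $G'$ satisfies Lemma 3. Write $\Gamma'$ for common neighborhoods in $G'$.

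Count the pairs $(\tau,w)$ in which $\tau$ is a $k$-clique of $G'$ and $w\in\Gamma(\tau)\triangle\Gamma'(\tau)$. For a given $w$, such a $\tau$ lies in $\Gamma(w)\cup\Gamma'(w)$ but not in $\Gamma(w)\cap\Gamma'(w)$. Lemma 3 bounds the contributions of three kinds of vertices.

- If $|\Gamma(w)\triangle\Gamma'(w)|\le\rho Np$, then $w$ contributes $O(\rho p^kM)$.
- There are at most $2\rho N$ other vertices. Those of degree below $20Np$ in $G$ contribute $O(p^kM)$ each.
- Each remaining vertex contributes $O(x_w^kM)$. By the event in Lemma 2(c), these contribute $O(M\log^2N)$ in total.

The total is $\lesssim(\rho\lambda+p)M/p\lesssim\rho M/p$. Thus all but $o(M)$ of the $k$-cliques of $G'$ satisfy
$$p\,|\Gamma(\tau)\triangle\Gamma'(\tau)|\le\sqrt\rho.\tag{5}$$

By the definition of $E_U$ and Markov's inequality, $h_v\le1-\eta/2$ with probability at least $\eta/2-o(1)$. Suppose this holds. By Lemma 3(b), a hub $w$ of $G$ covers a fraction $(1+O(\rho))x_w^k$ of the short $k$-cliques of $G'$. So a fraction at least $\eta/2-o(1)$ of them are covered by no hub adjacent to $v$.

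From these cliques, discard those that violate (5), contain a pair on which $G$ and $G'$ differ, or meet $H\cup\{v,v'\}$. This discards $o(M)$ cliques. At least $2c_0M$ remain, where $c_0=\eta\theta^{\binom k2}/(8\,k!)$. Let $\mathcal C$ consist of the remaining cliques that lie in $W$.

Each remaining clique lies in $W$ with probability $\gamma^k$ and meets $O(M/N)$ others. So $|\mathcal C|$ has variance $O(M^2/N)$, and (C1) holds with probability $1-o(1)$.

By (5) and Lemma 3(a), members satisfy $p|\Gamma(\tau)|=\lambda+o(1)$, and distinct members satisfy
$$p|\Gamma(\tau)\cap\Gamma(\tau')|\le p\log^2N+2\sqrt\rho\le1/\omega.$$
Together with (4), this gives (C2).

For (C3), suppose first that $|S|\ge Np/\omega^2$. Subtracting the counts in Lemma 3(b) for $S'$ and $S$ gives the bound $O(T)\big(|S'\setminus S|/(\gamma Np)+\rho\big)$. Otherwise, apply Lemma 3(b) to a superset of $S'$ of size $|S'\setminus S|+\lceil Np/\omega^2\rceil$. This gives $O(T)\big(|S'\setminus S|/(\gamma Np)+1/(\gamma\omega^2)\big)$. Both bounds imply (C3).

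The coupling was needed only to prove existence. Admissibility itself depends only on $v,W,B$, the pairs inside $W\cup B$, and the pairs from $H$ to $W\cup\{v\}$. Let $\mathcal G$ be the event that an admissible family exists. On $\mathcal G$, redefine $\mathcal C$ as the first admissible family in a fixed ordering. It is a function of the data, and it does not depend on how $Y_1\cup Y_2$ is split.

*Step 4: most candidates lie on cycles.* Put $\xi=c_0\theta^k/6$. Each assertion from now on holds on $\mathcal G$, apart from an event of probability $o(1)$. By (F), the conclusions of Lemma 4 hold for the rows of both $v$ and $v'$, with $Y=Y_1$ and the same number $r_0$.

For $S\subseteq V$, let $\varphi(S)$ be the rank of the boundary map on the short $k$-faces in $S$. Choose faces whose boundaries form a basis of the image. Deleting a vertex lowers the rank by at most the number of chosen faces that contain it. Since $G$ has at most $M$ $k$-cliques,
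$$\sum_{w\in S}\big(\varphi(S)-\varphi(S\setminus\{w\})\big)\le(k+1)\varphi(S)\le(k+1)M.$$
Put $n=N-|H|-1$. Given $G$ and $v$, for $w\in S\subseteq V\setminus(H\cup\{v\})$ the probability that $v'=w$ and $W=S\setminus\{w\}$ is $\gamma^{|S|}(1-\gamma)^{n-|S|}/(\gamma n)$. Therefore
$$\mathbb E\big[\varphi(W\cup\{v'\})-\varphi(W)\big]\le\frac{(k+1)M}{\gamma n}\lesssim\frac T{Np^k}.$$

This increment bounds the rank $r$ for the row of $v'$. So that rank is at most $\xi T$, by Markov's inequality. Lemma 4(i) for $v'$ gives $r_0\le2\xi T$. Lemma 4(i) for $v$ then gives $r\le3\xi T$ and $|\mathcal T|\ge5\xi T$ for the row of $v$.

Consider the faces $\tau\cup\{v\}$, $\tau\in\mathcal T$, that occur in no $k$-cycle of short faces in $W\cup\{v\}$. Their boundaries are linearly independent modulo the boundaries of short faces in $W$, because a dependence would be such a cycle. So there are at most $r$ of them.

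Let $\mathcal T^*$ consist of the $\tau\in\mathcal T$ whose face does occur in such a cycle and which no neighbor of $v$ in $W$ covers. By Lemma 4(ii),
$$|\mathcal T^*|\ge(5-3-1)\xi T=\xi T.$$

*Step 5: one candidate is maximal.* Let $\mathcal S\subseteq\mathcal T^*$ consist of the members covered by no neighbor of $v$ in $B$. By Lemma 4(iii), $\mathcal S$ is nonempty, and the neighbors of $v$ in $Y_1$ cover fewer than half of it.

Swapping $Y_1$ and $Y_2$ preserves the law of the experiment and changes neither $\mathcal G$ nor $\mathcal S$. So the neighbors of $v$ in $Y_2$ also cover fewer than half of $\mathcal S$. Choose $\tau\in\mathcal S$ covered from neither set.

The face $\tau\cup\{v\}$ has no common neighbor in $W\cup B\cup Y_1\cup Y_2$. It has none in $H$, by admissibility. Since $v$ is not a hub, $v'$ is adjacent to $v$ with probability $O(1/\omega)$. Thus, with probability at least $\eta/2-o(1)$, this face is a witness containing $v\in U$. This contradicts $Q(E_U)=1$. □

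### A.4 THEOREM 1

Put $\eta=\varepsilon/(3\kappa+12)$. Recall that there are no witnesses on $\mathcal A$.

*Step 1: there is an approximate sink.* Suppose that all degrees are at most $(1-\eta)N$. If $\sum_{\text{hubs}}x_w\le1+\eta/2$, then
$$\frac1N\sum_{v\in V}h_v=\sum_{\text{hubs}}x_w^{k+1}\le(1-\eta)(1+\eta/2)\le1-\eta/2.$$
Apply Proposition 1 with $U=V$ in this case, and Lemma 2(b) otherwise. We get
$$\mathbb P\big(\mathcal A,\ \text{all degrees}\le(1-\eta)N\big)\le N^{-2N}+p^{(1+\eta/3)N}\le2p^{(1+\eta/3)N}.\tag{6}$$

*Step 2: the sink is exact.* Fix a vertex $s$ and a set $U\subseteq V\setminus\{s\}$ of size $j$, with $1\le j\le\eta N$. The set of non-neighbors of $s$ equals $U$ with probability at most $p^{N-1-j}$. This event is independent of the marked graph $G-s$, which satisfies (R) with $\varepsilon/2$. On this event, a witness of $G-s$ that meets $U$ is also a witness of $G$, because $s$ cannot cover it.

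By Lemma 2(b), the hubs of $G-s$ have $\sum x_w\ge\frac12$ with probability at most
$$p^{N/3}\le N^{-\varepsilon N/3}\le N^{-(\kappa+4)j}.$$
Otherwise $h_v\le\frac12$ for all $v$ in $G-s$. By Proposition 1, the probability that this holds and no witness of $G-s$ meets $U$ is at most $N^{-(\kappa+4)j}$.

There are at most $N^{j+1}$ choices of $(s,U)$, and $p^{-j}\le N^j$. Hence
$$\mathbb P\big(\mathcal A,\ \text{some vertex has exactly }j\text{ non-neighbors}\big)\le2N^{-(\kappa+1)j}p^{N-1}.\tag{7}$$

*Step 3: (a).* Sum (7) over $u\le j\le\eta N$ and add (6). For $u\le N/\log N$ we have $N^{-\kappa u}\ge e^{-\kappa N}$, whereas $p^{\eta N/3}\le N^{-\varepsilon\eta N/3}$. So the total is at most $N^{-\kappa u}p^{N-1}$.

*Step 4: (b) and (c).* A $p$-sink implies $\mathcal A$. A given token is a $p$-sink with probability $p^{N-1}$, and two sinks exist with probability at most $N^2p^{2N-3}$. Part (a) with $u=1$ now gives (b).

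Under both laws in (c), there is exactly one $p$-sink with probability $1-o(1)$. On that event, both laws have constant density with respect to the law of $D$. Their total variation distance is therefore $o(1)$. □
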